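# Optimal Confidence Constants in Empirical Rademacher Bounds for Unbounded Regression Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An error bound for a data-driven regression model should be computable from the training data and should allow unbounded errors. Liu et al. bound the generalization gap by $2\widehat{\mathfrak R}+3e\sqrt{2\log(2/\delta)/m}$, where $\widehat{\mathfrak R}$ is the empirical Rademacher complexity and $e^2$ bounds the mean square error (MSE) on every possible sample. We assume only that the population MSE is at most $e^2$. We prove that the constants $(2,3)$ can be replaced by $(2,1.2)$, and also by $(3,1)$. The coefficient 2 in the first pair and the multiplier 1 in the second are optimal. The pair $(2,1)$ is false, although it is known to hold for the expected Rademacher complexity. We also determine the optimal confidence constant under a moment condition of any order $p\in(1,2]$.

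## I. Introduction

Regression models, such as linearized branch flows and external network equivalents in power grids, need guarantees on data they have not seen. Liu et al. [1] proposed a guarantee of this kind whose complexity term is evaluated on the training data. Their MSE assumption is imposed on every possible sample, and this forces the errors to be bounded. Eshima, Esposito and Paudice [2] recently treated unbounded losses under a population moment condition. Their bound contains the expected Rademacher complexity, which depends on the unknown distribution.

The usual passage from expected to empirical complexity is a second concentration inequality. It requires control of the range of the loss, and it inflates the confidence term. We avoid this step. We tilt the distribution toward the samples on which the bound is most likely to fail, and show by a coupling that the empirical complexity is large enough on those samples. This gives four results.

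1. The bound of [1] holds under a population MSE condition, with its multiplier reduced from 3 to 1.2.
2. With coefficient 3 on the empirical complexity, the multiplier becomes 1, which cannot be improved even for a single hypothesis. We also obtain the optimal confidence constant for losses of infinite variance.
3. The optimal coefficient and the optimal MSE multiplier cannot be attained together.
4. A slightly weaker bound holds with any finite number of sampled sign vectors. For bounds stated through the Laplace transform of the loss, we find the exact trade-off between the two constants.

Section II fixes the notation and reviews earlier bounds. Section III states the results. Sections IV and V analyze the worst-case models that give the lower bounds, and Section VI concludes. The upper bounds are proved in the Appendices.

## II. Preliminaries and Problem Statement

### A. Generalization Error

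The samples $x_1,\dots,x_m\in\mathcal X$ are independent with distribution $\mathcal D$. The nonempty hypothesis class $\mathcal H$ is fixed before sampling, and is countable to ensure measurability. Each loss $l(h,\cdot):\mathcal X\to[0,\infty)$ is measurable. The absolute regression error is one example. The letter $e$ always denotes a moment bound.

**Definition 1 (Errors and moments).**
$$L(h)=\mathrm E\,l(h,x),\qquad \hat L(h)=\frac1m\sum_{i=1}^m l(h,x_i),\qquad M_p(h)=\mathrm E\,l(h,x)^p .$$

**Definition 2 (Rademacher complexity [3], [4]).** For independent uniform signs $\sigma_i$,
$$\mathrm{Sup}(\sigma)=\sup_{h\in\mathcal H}\frac1m\sum_{i=1}^m\sigma_i\,l(h,x_i),\qquad \widehat{\mathfrak R}=\mathrm E_\sigma\mathrm{Sup}(\sigma),\qquad \mathfrak R=\mathrm E\,\widehat{\mathfrak R}.$$

The main theorem of [1] states that, with probability at least $1-\delta$, every $h$ satisfies
$$L(h)\le\hat L(h)+2\widehat{\mathfrak R}+3e\sqrt{2\log(2/\delta)/m}. \tag{1}$$
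It assumes $m^{-1}\sum_i l(h,x_i)^2\le e^2$ for every sample. This implies $l(h,x)\le e$ almost surely, since otherwise all $m$ losses would exceed $e$ with positive probability. In particular, it implies $M_2(h)\le e^2$.

Variance-sensitive bounds with empirical complexities are known for bounded losses [5]–[7]. They extend to unbounded losses by truncation, but the range term then enters the leading confidence constant. For example, [5, Theorem 2.1] leads to a multiplier of about 3.1 when $\widehat{\mathfrak R}$ has coefficient 3, and this multiplier diverges as the coefficient decreases to 2.

Unbounded losses are treated by relative deviations in [8], [9] and by martingale methods in [10]. The closest result is [2, Corollary 3.14]. Let $p\in(1,2]$ and $r=p/(p-1)$. If $\sup_hM_p(h)\le e^p$, then with probability at least $1-\delta$, every $h$ satisfies
$$L(h)\le\hat L(h)+2\mathfrak R+e\big(r\log(1/\delta)/m\big)^{1/r}. \tag{2}$$
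For one hypothesis and $p=2$, this is Maurer's inequality [11].

### B. Problem Statement

We seek the best constants in an empirical version of (2).

**Definition 3 (Valid pair).** A pair $(C,a)$ of positive numbers is *valid for order $p$* if the following holds for all $\mathcal D,\mathcal H,l,m$, all $e>0$ with $\sup_hM_p(h)\le e^p$, and all $\delta\in(0,1)$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies
$$L(h)\le\hat L(h)+C\,\widehat{\mathfrak R}+e\big(a\log(2/\delta)/m\big)^{1/r}. \tag{3}$$

The answer involves the Poisson rate function $\phi(q)=q\log q-q+1$ and the constant
$$a_p=\sup_{0\le q<1}\frac{(1-q)^r}{\phi(q)} .$$
The expansion
$$\phi(1-v)=\sum_{k\ge2}\frac{v^k}{k(k-1)},\qquad 0\le v\le1, \tag{4}$$
gives $a_p\le a_2=2$. Since $\phi(0)=1$ and $\phi'(0+)=-\infty$, we also have $a_p>1$. Put $C_2=3$. For $p<2$, define $C_p>2$ by $\phi(2/C_p)=1/a_p$.

## III. The Sharpened Rademacher Complexity Bound

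We first state the main theorem. We then discuss the choice of $e$, the numerical evaluation of $\widehat{\mathfrak R}$, and bounds without moment conditions.

### A. Theoretical Result

**Theorem 4 (Empirical Rademacher bound under a moment condition).** Let $p\in(1,2]$.

(i) The pairs $(2,\,1.44\,a_p)$ and $(C_p,\,a_p)$ are valid. In particular, if $\sup_hM_2(h)\le e^2$, then each of the following holds with probability at least $1-\delta$, simultaneously for all $h\in\mathcal H$:
$$L(h)\le\hat L(h)+2\widehat{\mathfrak R}+1.2\,e\sqrt{2\log(2/\delta)/m}, \tag{5}$$
$$L(h)\le\hat L(h)+3\widehat{\mathfrak R}+e\sqrt{2\log(2/\delta)/m}. \tag{6}$$

(ii) Every valid pair satisfies $C\ge2$ and $a\ge a_p$.

(iii) If $(2,a)$ is valid for order 2, then $a\ge\frac{82}{81}a_2$.

Bound (5) is smaller than (1) on every sample and needs a weaker assumption. The number of samples needed to bring the confidence term below a given level falls by a factor of 6.25 in (5), and by a factor of 9 in (6).

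Compared with (2), the complexity is now empirical, and $\log(1/\delta)$ becomes $\log(2/\delta)$. The constant $r$ in (2) diverges as $p\to1$, while ours stay below 3. We have $a_p<r$ for all $p<2$, and $1.44a_p<r$ for $p\le3/2$. Part (iii) shows that, for $p=2$, one cannot simply substitute $\widehat{\mathfrak R}$ for $\mathfrak R$ in (2).

Part (i) follows from an inequality in which each hypothesis is charged only for its own moment. Put $b=(a/r)^{p-1}/p$. Young's inequality reads
$$uv\le bu^p+v^r/a\qquad(u,v\ge0), \tag{7}$$
and for each $v>0$ there is a $u>0$ that gives equality. Appendix A proves that, for either pair in (i), any $\lambda>0$, and any class in which each $M_p(h)$ is finite,
$$\mathrm E\exp\Big(\lambda m\Big[\sup_h\big(L(h)-\hat L(h)-b\lambda^{p-1}M_p(h)\big)-C\widehat{\mathfrak R}\Big]\Big)\le2 . \tag{8}$$
The exponential is read as zero when $\widehat{\mathfrak R}=\infty$. By Markov's inequality, with probability at least $1-\delta$, every $h$ satisfies
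$$L(h)\le\hat L(h)+C\widehat{\mathfrak R}+b\lambda^{p-1}M_p(h)+\frac{\log(2/\delta)}{\lambda m}. \tag{9}$$
To obtain (3), take $v=(a\log(2/\delta)/m)^{1/r}$ and choose $\lambda$ so that $u=\lambda e$ gives equality in (7). Parts (ii) and (iii) are proved in Section IV.

**Remark 5 (Physical knowledge).** As in [1], fixed physical constraints $\mathcal P$ may be imposed by replacing $\mathcal H$ with $\mathcal H\cap\mathcal P$. This increases neither $\widehat{\mathfrak R}$ nor the smallest admissible $e$.

### B. Adaptation Strategy

In [1], a large initial $e$ is reduced iteratively, using an assumed ratio $k$ between the root mean square error and the mean error. Inequality (9) gives a rigorous way to make this reduction in the confidence term.

**Proposition 6.** Suppose $\sup_hM_2(h)\le e^2$. Fix an integer $I\ge1$ and put $\varepsilon=\sqrt{2\log(2I/\delta)/m}$. With probability at least $1-\delta$, every $h$ satisfies
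$$L(h)\le\hat L(h)+3\widehat{\mathfrak R}+1.07\,\varepsilon\max\big\{\sqrt{M_2(h)},\,2^{1-I}e\big\}.$$

*Proof.* For $0\le i<I$, put $e_i=2^{-i}e$ and apply (9) with $C=3$, $b=1/2$, $\lambda=\varepsilon/e_i$ and failure probability $\delta/I$. Its last two terms sum to $\frac\varepsilon2(M_2(h)/e_i+e_i)$. Some $e_i$ is within a factor $\sqrt2$ of the displayed maximum, and $(2^{1/2}+2^{-1/2})/2<1.07$. ∎

On this event, if $\sqrt{M_2(h)}\le kL(h)$ and $1.07k\varepsilon<1$, then
$$L(h)\le\frac{\hat L(h)+3\widehat{\mathfrak R}+1.07\,\varepsilon\,2^{1-I}e}{1-1.07k\varepsilon}.$$

### C. Computation of Empirical Rademacher Complexity

Each evaluation of $\mathrm{Sup}(\sigma)$ is an optimization problem, so [1] approximates $\widehat{\mathfrak R}$ using ten sign vectors. If every vector is paired with its negative, the sampling error can be covered for any number of vectors. Given $\sigma^1,\dots,\sigma^n$ chosen independently of the data, put
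$$\widetilde{\mathfrak R}=\frac1{2n}\sum_{j=1}^n\big[\mathrm{Sup}(\sigma^j)+\mathrm{Sup}(-\sigma^j)\big].$$
This is a symmetrized form of the maximal discrepancy of [4].

**Proposition 7.** Suppose $\sup_hM_p(h)\le e^p$ and fix $n\ge1$. With probability at least $1-\delta$, every $h$ satisfies
$$L(h)\le\hat L(h)+2\widetilde{\mathfrak R}+e\big(2a_p\log(1/\delta)/m\big)^{1/r}.$$

For $p=2$ the multiplier is $\sqrt2$, even when $n=1$. The proof is in Appendix C.

### D. Other Loss Distributions

Theorem 4 attains the best single-hypothesis constant with a finite coefficient on $\widehat{\mathfrak R}$. This depends on the bound being stated through a moment. To see why, consider the annealed error, studied for example in [15]:
$$L_\lambda(h)=-\lambda^{-1}\log\mathrm E\exp(-\lambda l(h,x)).$$
For one hypothesis, Chernoff's bound is the case $\theta=1$ of
$$L_\lambda(h)\le\hat L(h)+C\widehat{\mathfrak R}+\frac{\log(1/\delta)}{\theta\lambda m}\quad\text{for all }h\in\mathcal H. \tag{10}$$

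**Theorem 8 (Exact trade-off).** Let $C\ge0$ and $0<\theta<1$. Inequality (10) holds with probability at least $1-\delta$, for every choice of $\mathcal D,\mathcal H,l,m,\lambda,\delta$, if and only if $C\ge c(\theta)$, where
$$c(\theta)=\begin{cases}2,&\theta\le1/2,\\ \theta^{-1}\big[1+\log\frac1{2(1-\theta)}\big],&\theta>1/2.\end{cases}$$
For $\theta=1$, no finite $C$ suffices.

Sufficiency is proved in Appendix C and necessity in Section V.

## IV. Worst-Case Models Under a Moment Condition

### A. Problem Formulation

Let $\mathcal A$ be the family of finite unions of intervals in $[0,1]$ with rational endpoints, and let $U$ be uniform on $[0,1]$. We use three models.

1. **Single.** There is one hypothesis. Its loss is Bernoulli with mean $\mu/m$, and $e^p=\mu/m$.
2. **Free.** The losses are $\mathbf 1\{U\notin A\}$ for $A\in\mathcal A$, and $e=1$.
3. **Mixed.** A sample point is $(B,\epsilon_1,\dots,\epsilon_N,U)$, with independent components, $B\sim\mathrm{Ber}(\pi)$ and $\epsilon_k\sim\mathrm{Ber}(1/3)$. For $k\le N$ and $A\in\mathcal A$, the loss is
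$$B\big[2\epsilon_k+(1-\epsilon_k)\mathbf 1\{U\notin A\}\big].$$
It is at most $B(1+\epsilon_k)$, so we may take $e^2=2\pi$.

Write $Z=\sup_h(L(h)-\hat L(h))$. Almost surely, any subset of the sampled values of $U$ can be separated from the rest by a set in $\mathcal A$ of arbitrarily small measure.

### B. Optimality of Each Constant

In **Single**, $\widehat{\mathfrak R}=0$. Validity of $(C,a)$ gives, for $0<q<1$,
$$\Pr[m\hat L<q\mu]\le2\exp\big(-\mu(1-q)^r/a\big).$$
As $m\to\infty$, the count $m\hat L$ becomes Poisson with mean $\mu$. By Stirling's formula, the limiting probability is $\exp(-\mu\phi(q)+o(\mu))$ as $\mu\to\infty$. Hence $a\ge(1-q)^r/\phi(q)$, and so $a\ge a_p$.

In **Free**, $Z=1$ and $\widehat{\mathfrak R}=1/2$ almost surely. Letting $m\to\infty$ in (3) gives $C\ge2$. This proves Theorem 4(ii).

### C. Incompatibility of the Two Constants

In **Mixed**, put $\zeta_k=B(\epsilon_k-1/3)$ and let bars denote sample means. For fixed $k$, the loss at each sample point can be chosen freely between the upper value $\frac43B+\zeta_k$ and the lower value $\frac23B+2\zeta_k$. Therefore
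$$Z=\tfrac43\pi-\tfrac23\bar B+2\max_k(-\bar\zeta_k),$$
$$2\widehat{\mathfrak R}=\tfrac23\bar B+\mathrm E_\sigma\max_k\Big(-\bar\zeta_k+\frac3m\sum_i\sigma_i\zeta_k(x_i)\Big).$$

The variables $B,\zeta_1,\dots,\zeta_N$ are bounded and uncorrelated, and $\mathrm{Var}\,\zeta_k=2\pi/9$. For almost every data sequence, the conditional law of $(m^{-1/2}\sum_i\sigma_i\zeta_k(x_i))_k$ has a Gaussian limit by Lindeberg's theorem. Its second moments are bounded, so the convergence also holds in the 1-Wasserstein distance. Since the maximum is Lipschitz, the central limit theorem for $(\bar B,\bar\zeta)$ now shows that $\sqrt m(Z-2\widehat{\mathfrak R})/e$ converges in law to
$$Y=\gamma G_0+V/3,\qquad V=2\max_{1\le k\le N}G_k-\mathrm E'\max_{1\le k\le N}(G_k+3G_k').$$
Here $\gamma=\sqrt{8(1-\pi)/9}$, all $G_k,G_k'$ are independent standard normal variables, and $\mathrm E'$ integrates over $G'$. If $(2,a)$ is valid, then for every $N$ and every $y>0$,
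$$\Pr[Y>y]\le2\exp(-y^2/a). \tag{11}$$

Let $N\ge2$ and $\tau=\sqrt{20\log N}$, and put
$$W=\mathrm E'\big(\max_{k\ge2}(G_k+3G_k')-\tau\big)_+ .$$
Since $\mathrm E(G_1-z)_+\le0.4\exp(-z^2/2)$ for $z\ge0$, we have $\mathrm EW\le0.4\sqrt{10}<2$. Also $\Pr[\max_{k\ge2}G_k\ge\tau]\le N^{-9}$. Thus the event
$$\{G_1\ge\tau,\ \max_{k\ge2}G_k<\tau,\ W\le8\}$$
has probability at least $\frac12\Pr[G_1\ge\tau]$. On it,
$$\mathrm E'\max_k(G_k+3G_k')\le G_1+3\,\mathrm E(G_1')_++W\le G_1+10,$$
so $V\ge\tau-10$. The $N$ events obtained by changing the distinguished index are disjoint. Hence, as $N\to\infty$,
$$\Pr[V\ge\tau-10]\ge\tfrac N2\Pr[G_1\ge\tau]=\exp\big(-(0.45+o(1))\tau^2\big).$$

Intersect this event with the independent event $\{G_0\ge s\tau\}$, where $s>0$. Comparison with (11) gives
$$a\ge\frac{2(\gamma s+1/3)^2}{s^2+0.9}.$$
For $s=2.7\gamma$, the right side is $2(\gamma^2+10/81)$. Letting $\pi\to0$ gives $a\ge2\cdot82/81$, which is Theorem 4(iii).

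## V. Nested Polynomial Models

### A. Problem Formulation

This model stacks Reed–Solomon codes [16]. Fix $\rho\in(0,1/2]$, an integer $J\ge1$ and a prime $N>m$. For $1\le d\le J$, put $k_d=m$ if $d\le2\rho J$, and $k_d=\lceil m\rho J/d\rceil$ otherwise.

A sample point $x=(z,v_1,\dots,v_J)$ is uniform on $\mathbb F_N^{J+1}$. A hypothesis is a tuple $h=(g_1,\dots,g_J)$ of polynomials over $\mathbb F_N$ with $\deg g_d<k_d$. With $\max\emptyset=0$, its loss is
$$l(h,x)=(\log N)\max\{d:v_d\ne g_d(z)\}.$$

### B. Lower Bound

The maximum equals $d$ with probability at most $N^{d-J}$. So every $h$ has
$$L_1(h)\ge J\log N-\log(J+1).$$
Let $\mathcal E$ be the event that the sampled values of $z$ are distinct and some $h^*$ has zero empirical error. Counting polynomials gives, as $N\to\infty$,
$$\Pr[\mathcal E]=(1-o(1))\,N^{-\sum_d(m-k_d)}.$$

On $\mathcal E$, take $h\ne h^*$ and let $d$ be the largest index with $g_d\ne g_d^*$. These two polynomials agree at fewer than $k_d$ points. So the loss of $h$ equals $d\log N$ at all but at most $k_d$ sample points, and lies in $[0,d\log N]$ at the rest. At most $(m+|\sum_i\sigma_i|)/2$ signs are negative. Hence
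$$\frac{\sum_i\sigma_il(h,x_i)}{\log N}\le\tfrac32J\Big|\sum_i\sigma_i\Big|+d\min\{k_d,m/2\}\le\tfrac32J\Big|\sum_i\sigma_i\Big|+m\rho J+J .$$
It follows that $\widehat{\mathfrak R}\le(\rho+3/\sqrt m)J\log N$ on $\mathcal E$.

If (10) holds for every $\delta$, then applying it to $h^*$ with $\lambda=1$ gives
$$-\log\Pr[\mathcal E]\ge\theta m\big[J\log N-\log(J+1)-C(\rho+3/\sqrt m)J\log N\big].$$
Divide by $mJ\log N$, and let $N$, then $m$, then $J$ tend to infinity:
$$\theta(1-C\rho)\le\int_{2\rho}^1\Big(1-\frac\rho u\Big)du=1-2\rho-\rho\log\frac1{2\rho}.$$
For $\theta<1$, the choice $\rho=\min\{1/2,1-\theta\}$ gives $C\ge c(\theta)$. For $\theta=1$, we get $C\ge2+\log\frac1{2\rho}$ for all $\rho$, which is impossible. This proves necessity in Theorem 8.

## VI. Conclusion

A population moment bound is enough for an empirical Rademacher bound with the best possible coefficient, and for one with the best possible confidence constant. Under an MSE condition the two cannot be combined. We have not determined the whole boundary between them: with coefficient 2, the best multiplier lies between $\sqrt{82}/9\approx1.006$ and $1.2$, and we do not claim that $C_p$ is minimal.

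## Appendix A: Proof of Inequality (8)

Fix one of the two pairs $(C,a)$ in Theorem 4(i), and put $K=C/2$. Combining a sequential coupling with the chain rule for relative entropy is Marton's transportation method [12], [13, Chapter 8]. That method couples a tilted law to the original law. Here we couple two copies of the tilted law, and the Rademacher signs decide when they share their randomness.

### A. A coupling inequality

For a finite set $\mathcal T\subset\mathbb R^n$ and $\eta\in\{0,1\}^n$, put
$$R(\eta)=\mathrm E_\sigma\max_{f\in\mathcal T}\sum_j\sigma_j\eta_jf_j .$$
By Jensen's inequality, $R$ is nondecreasing in each coordinate.

Let $Q$ be a law on $\{0,1\}^n$ with full support, and write $Q_j(y)=Q(\eta_j=1\mid\eta_{<j}=y_{<j})$. Let $y\mapsto f^y\in\mathcal T$ be any map. For $Y\sim Q$, define the following functions of $Y_{<j}$:
$$u_j=\mathrm E[f_j^Y\mid Y_{<j},Y_j=0],\qquad v_j=\mathrm E[f_j^Y\mid Y_{<j},Y_j=1].$$

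**Lemma 9.** There are $X,Y\sim Q$ and $\sigma$-fields $\mathcal G_j$ such that $X_{<j}$ and $Y_{<j}$ are i.i.d. given $\mathcal G_j$ and, with $\alpha_j=Q_j(X)$ and $\beta_j=Q_j(Y)$,
$$\sum_j\mathrm E\big[(\alpha_j\wedge\beta_j-\alpha_j\beta_j)\,|u_j-v_j|\big]\le2\,\mathrm E_QR .$$

*Proof.* Take independent uniform signs $\sigma_j$ and uniform variables $U_j,V_j,W_j$ on $[0,1]$. Define recursively
$$(X_j,Y_j)=\begin{cases}(\mathbf 1\{U_j\le\alpha_j\},\ \mathbf 1\{U_j\le\beta_j\}),&\sigma_j=1,\\ (\mathbf 1\{V_j\le\alpha_j\},\ \mathbf 1\{W_j\le\beta_j\}),&\sigma_j=-1.\end{cases}$$
Both vectors have law $Q$. Let $\mathcal G_j$ be generated by $(\sigma_i,U_i)_{i<j}$. Given $\mathcal G_j$, the vector $X_{<j}$ is a function of $V_{<j}$, and $Y_{<j}$ is the same function of $W_{<j}$. So they are conditionally i.i.d.

Let $\mathcal F_j$ be generated by all variables with index below $j$. Put $\tilde\sigma_j=\sigma_j$ if $v_j\ge u_j$, and $\tilde\sigma_j=-\sigma_j$ otherwise. Given $\mathcal F_j$, the sign $\tilde\sigma_j$ is uniform and independent of $X_j\sim\mathrm{Ber}(Q_j(X))$. This conditional law depends only on $X_{<j}$. Hence $\tilde\sigma$ is a uniform sign vector independent of $X$, and
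$$\mathrm E\sum_j\tilde\sigma_jX_jf_j^Y\le\mathrm E_QR . \tag{12}$$

Given $\mathcal F_{j+1}$, the vector $Y$ has law $Q(\cdot\mid Y_{\le j})$, so
$$\mathrm E[f_j^Y\mid\mathcal F_{j+1}]=u_j+(v_j-u_j)Y_j .$$
Moreover,
$$\mathrm E[\sigma_jX_j\mid\mathcal F_j]=0,\qquad \mathrm E[\sigma_jX_jY_j\mid\mathcal F_j]=\tfrac12(\alpha_j\wedge\beta_j-\alpha_j\beta_j).$$
Substituting these identities into (12) proves the lemma. ∎

### B. Independent Bernoulli variables

The constants enter through one scalar inequality, proved in Appendix B.

**Lemma 10.** Let $q,q'$ be i.i.d. with values in $[0,1]$, and put $t=\min\{q,\ K\,\mathrm E[q\wedge q'\mid q]\}$. Then
$$\mathrm E(1-t)^r\le a\,\mathrm E\phi(q).$$

**Lemma 11.** Let $\mathcal T\subset[0,\Lambda]^n$ be finite, and let $\eta_j\sim\mathrm{Ber}(\pi_j)$ be independent, with $0<\pi_j<1$. Put
$$F(\eta)=\max_{f\in\mathcal T}\sum_j\big[\pi_j(f_j-bf_j^p)-\eta_jf_j\big]-CR(\eta).$$
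Then $\log\mathrm E\exp F(\eta)\le K\Lambda\sum_j\pi_j^2$.

*Proof.* Let $P$ be the law of $\eta$, and let $Q$ be proportional to $\exp(F)P$. Then
$$\log\mathrm E\exp F=\mathrm E_QF-\mathrm{KL}(Q\|P). \tag{13}$$
Since $F$ is nonincreasing in each coordinate and $P$ is a product measure, $Q_j\le\pi_j$.

Let $f^y$ attain the maximum in $F(y)$, and take the coupling of Lemma 9. Put $q_j=\beta_j/\pi_j$ and $q_j'=\alpha_j/\pi_j$. These lie in $[0,1]$ and are i.i.d. given $\mathcal G_j$.

The relative entropy of $\mathrm{Ber}(\beta)$ with respect to $\mathrm{Ber}(\pi)$ is $\pi\phi(\frac\beta\pi)+(1-\pi)\phi(\frac{1-\beta}{1-\pi})$. Since $\phi\ge0$, the chain rule gives
$$\mathrm{KL}(Q\|P)\ge\sum_j\pi_j\,\mathrm E\phi(q_j). \tag{14}$$

Put $w_j=\mathrm E[f_j^Y\mid Y_{<j}]$. It lies between $u_j$ and $v_j$, so $|w_j-v_j|\le|u_j-v_j|$. We also have
$$\mathrm E[(f_j^Y)^p\mid Y_{<j}]\ge w_j^p,\qquad \mathrm E[Y_jf_j^Y\mid Y_{<j}]=\beta_jv_j,\qquad \alpha_j\beta_j|u_j-v_j|\le\Lambda\pi_j^2 .$$
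Lemma 9 therefore yields
$$\mathrm E_QF\le\sum_j\pi_j\,\mathrm E\big[w_j-bw_j^p-q_jv_j-K(q_j\wedge q_j')|w_j-v_j|\big]+K\Lambda\sum_j\pi_j^2 .$$

The quantities $w_j,v_j,q_j$ are functions of $Y_{<j}$. By conditional independence, we may replace $q_j\wedge q_j'$ with $s_j=\mathrm E[q_j\wedge q_j'\mid\mathcal G_j,q_j]$. Put $t_j=\min\{q_j,Ks_j\}$. Since $v_j\ge0$,
$$q_jv_j+Ks_j|w_j-v_j|\ge t_jw_j .$$
By (7), and by Lemma 10 applied conditionally on $\mathcal G_j$, the $j$th expectation is at most
$$\mathrm E\big[(1-t_j)w_j-bw_j^p\big]\le\mathrm E(1-t_j)^r/a\le\mathrm E\phi(q_j).$$
Combining this with (13) and (14) proves the lemma. ∎

### C. Passage to a sample of size $m$

First let $\mathcal H$ and $\mathcal X$ be finite, with every point of positive mass. For a vector of counts $\nu=(\nu_z)_{z\in\mathcal X}$, put
$$F(\nu)=\max_h\Big[m\lambda L(h)-mb\lambda^pM_p(h)-\lambda\sum_z\nu_zl(h,z)\Big]-C\lambda\,\mathrm E_\sigma\max_h\sum_i\sigma_il(h,z_i),$$
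where the list $(z_i)$ contains $\nu_z$ copies of each $z$. This function is nonincreasing in each count. At the counts of $x_1,\dots,x_m$, it equals the exponent in (8).

Apply Lemma 11 with $N>m$ coordinates for each $z$. At these coordinates, take $\pi_j=m\mathcal D(z)/N$ and $f_j=\lambda l(h,z)$. As $N\to\infty$, we have $\sum_j\pi_j^2\le m^2/N\to0$, and the counts converge in law to independent Poisson variables with means $m\mathcal D(z)$. Fatou's lemma gives $\mathrm E\exp F(\nu)\le1$ for these Poisson counts.

They are distributed as the counts of the first $N_0$ terms of an i.i.d. sequence $x_1,x_2,\dots$, where $N_0$ is an independent Poisson variable with mean $m$. For integer $m$, $\Pr[N_0\le m]\ge1/2$ [17]. On that event, $F(\nu)$ is at least the exponent in (8). By independence of $N_0$, (8) follows.

For finite $\mathcal H$ and general $\mathcal X$, approximate the losses from below by simple functions. The quantities $L$, $M_p$, $\hat L$ and $\widehat{\mathfrak R}$ converge, so Fatou's lemma applies. For countable $\mathcal H$, apply (8) to increasing finite subclasses, replace their complexities by the larger $\widehat{\mathfrak R}$, and use monotone convergence. ∎

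## Appendix B: Configuration of the Constants in Lemma 10

For a random variable $\xi\in[0,1]$ with an independent copy $\xi'$, write $\xi^*=\mathrm E[\xi\vee\xi'\mid\xi]$. We first prove
$$\|\xi^*\|_2\le1.2\,\|\xi\|_2, \tag{15}$$
using the classical Riccati substitution for Hardy-type inequalities.

Write $\xi=g(s)$, with $s$ uniform on $[0,1]$ and $g$ nondecreasing, and put $G(s)=\int_s^1g$. Then $\xi^*=sg(s)+G(s)$. Integration by parts gives $\int_0^1 2sgG=\int_0^1 G^2$, so
$$\|\xi^*\|_2^2=\int_0^1(s^2g^2+2G^2)\,ds .$$
Let $\kappa=6/5$ and $y(s)=1-(s/\kappa)\operatorname{artanh}(s/\kappa)$. Then $((\kappa^2-s^2)y')'=-2y$, and on $[0,1]$ we have $y\ge y(1)=1-\frac5{12}\log11>0$. The function $\omega=-(\kappa^2-s^2)y'/y$ satisfies $\omega(0)=0$ and $\omega'=2+\omega^2/(\kappa^2-s^2)$. Since $G(1)=0$,
$$0=\int_0^1(\omega G^2)'=\int_0^1\Big[2G^2+\frac{\omega^2G^2}{\kappa^2-s^2}-2\omega Gg\Big]\ge\int_0^1\big[2G^2-(\kappa^2-s^2)g^2\big].$$
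This proves (15).

Now take $\xi=1-q$, so that $\mathrm E[q\wedge q'\mid q]=1-\xi^*$ and $\xi^r\le a_p\phi(q)$.

*The pair $(2,1.44a_p)$.* Here $1-t=\xi^*$. Since $r\ge2$, Jensen's inequality gives $(\xi^*)^{r/2}\le(\xi^{r/2})^*$. By (15),
$$\mathrm E(1-t)^r\le1.44\,\mathrm E\xi^r\le1.44\,a_p\,\mathrm E\phi(q).$$

For the other pair, note that $q\wedge q'\ge qq'$. If $\mathrm Eq\ge1/K$, then $t=q$ and the claim is immediate. So assume $\mathrm Eq<1/K$.

*The pair $(C_p,a_p)$ for $p<2$.* The function $\phi$ is decreasing and convex on $[0,1]$, so
$$\mathrm E(1-t)^r\le1=a_p\phi(1/K)\le a_p\phi(\mathrm Eq)\le a_p\,\mathrm E\phi(q).$$

*The pair $(C_2,a_2)=(3,2)$.* Here $\mu=\mathrm E\xi>1/3$. Put $d=\xi^*-\xi=q-\mathrm E[q\wedge q'\mid q]$, so that $0\le d\le q\mu$. With $\gamma=(3-1/\mu)/2\in(0,1]$,
$$1-t=\xi+\tfrac12(3d-q)_+\le\xi+\gamma d=(1-\gamma)\xi+\gamma\xi^* .$$
By (15), $\mathrm E(1-t)^2\le(1.3-0.1/\mu)^2\,\mathrm E\xi^2$.

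On the other hand, (4) and the moment inequality $\mathrm E\xi^{2+k}\ge\mu^k\,\mathrm E\xi^2$ give
$$2\,\mathrm E\phi(q)\ge\Big(1+\frac\mu3+\frac{\mu^2}6+\frac{\mu^3}{10}+\frac{\mu^4}{15}\Big)\mathrm E\xi^2 .$$
Let $\Delta(\mu)$ be the polynomial in parentheses minus $(1.3-0.1/\mu)^2$. On $[1/3,1]$ we have $\Delta''\ge0.52\mu^{-3}-0.06\mu^{-4}>0$. Direct evaluation gives $\Delta(0.58)>0.004$ and $0<\Delta'(0.58)<0.01$. The tangent at $0.58$ is thus positive on $[1/3,1]$, and so is $\Delta$. ∎

## Appendix C: Proofs of Proposition 7 and of Sufficiency in Theorem 8

We fit a hypothesis on part of the sample and evaluate a likelihood ratio on the rest, as in the split and sequential tests of [14]. By monotone convergence we may assume that $\mathcal H$ is finite. By rescaling the loss we may take $\lambda=1$.

Put $\ell_i(h)=L_1(h)-l(h,x_i)$ and $S=\max_h\sum_i\ell_i(h)$. For fixed $h$, $\mathrm E\exp\ell_i(h)=1$. For $A\subset\{1,\dots,m\}$ and $0<s\le1/2$, let $h_{A,s}$ be the first maximizer of
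$$\Psi_{A,s}(h)=\frac{|A^c|}{1-s}L_1(h)-\frac1s\sum_{i\in A}l(h,x_i).$$
It depends on the data only through $(x_i)_{i\in A}$. Put $\chi_i=-1$ on $A$ and $\chi_i=s/(1-s)$ off $A$. Then
$$\frac1{1-s}\sum_{i\notin A}\ell_i(h_{A,s})=\max_h\Psi_{A,s}(h)-\frac1s\sum_i\chi_i\,l(h_{A,s},x_i). \tag{16}$$

### A. Proof of Proposition 7

Condition on the sign vectors and take $s=1/2$. For each of the $2n$ vectors $\pm\sigma^j$, let $A$ be its set of negative coordinates, and put $\Gamma_A=\sum_{i\notin A}\ell_i(h_{A,1/2})$. Then $\mathrm E\exp\Gamma_A=1$.

We have $\Psi_{A,1/2}+\Psi_{A^c,1/2}=2\sum_i\ell_i$. So by (16), the average of the $2n$ variables $\Gamma_A$ is at least $S/2-m\widetilde{\mathfrak R}$. Jensen's inequality gives $\mathrm E\exp(S/2-m\widetilde{\mathfrak R})\le1$. Restoring $\lambda$, with probability at least $1-\delta$ every $h$ satisfies
$$L_\lambda(h)\le\hat L(h)+2\widetilde{\mathfrak R}+\frac{2\log(1/\delta)}{\lambda m}.$$

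Take $a=a_p$ in (7). For $u\ge0$ and $q=\exp(-u)$,
$$\exp(-u)-1+u=(1-q)u-\phi(q)\le bu^p .$$
Hence $L_\lambda(h)\ge L(h)-b\lambda^{p-1}e^p$. Choosing $\lambda$ as after (9), with $2\log(1/\delta)$ in place of $\log(2/\delta)$, completes the proof. ∎

### B. Sufficiency in Theorem 8

Let $\tau_1,\dots,\tau_m$ be independent uniform times in $[0,1]$, independent of the data. Put $s_i=\min\{\tau_i,1/2\}$, $A_i=\{j:\tau_j<s_i\}$, and
$$\Gamma=\sum_{i:\,\tau_i>1-\theta}\ell_i(h_{A_i,s_i}).$$
Given the times, each hypothesis in this sum depends only on earlier points. Successive conditioning gives $\mathrm E\exp\Gamma=1$.

Now fix the data. Let $\mathrm E_s$ average over a set $A$ that contains each index independently with probability $s$. Given $\tau_i=\tau$, the set $A_i$ has the law of $A$ conditioned on $i\notin A$, with $s=\min\{\tau,1/2\}$. Thus
$$\mathrm E_\tau\Gamma=\int_{1-\theta}^1\frac1{1-s}\,\mathrm E_s\sum_{i\notin A}\ell_i(h_{A,s})\,d\tau .$$

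Since $\mathrm E_s\Psi_{A,s}=\sum_i\ell_i$, we have $\mathrm E_s\max_h\Psi_{A,s}\ge S$. The $\chi_i$ are independent, centered and lie in $[-1,1]$. Each is therefore the conditional mean of a uniform sign, with the signs independent, and Jensen's inequality gives $\mathrm E_s\max_h\sum_i\chi_il(h,x_i)\le m\widehat{\mathfrak R}$. By (16),
$$\mathrm E_\tau\Gamma\ge\theta S-m\widehat{\mathfrak R}\int_{1-\theta}^1\frac{d\tau}{\min\{\tau,1/2\}}=\theta\big(S-c(\theta)\,m\widehat{\mathfrak R}\big).$$
By Jensen's inequality, the exponential of the right side has mean at most 1. Markov's inequality gives (10). ∎
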